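# A SHORT PROOF OF ČERVINKA'S THEOREM ON THE HOMOTOPY METHOD FOR EQUILIBRIUM PROBLEMS WITH ONE LINEAR COMPLEMENTARITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

We consider EPCCs with $n\ge 2$ leaders, convex quadratic objectives and one scalar linear complementarity constraint. Under Červinka's regularity assumptions (A1) and (A2), we give a short proof that his homotopy method is finite and that the convex hulls it returns consist of C-stationary points. Inside each hull, with the interior taken in the affine space of biactive weakly stationary points, these points are nondegenerate and have the same C-index. The proof uses one lemma of linear algebra and no analysis of singularities. We also show that a hull contains all biactive C-stationary points with its multiplier signs if the search that produced it meets no infinite step. An example shows that this condition cannot be dropped.

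*Keywords:* equilibrium problems with complementarity constraints, homotopy, C-stationarity, convex polyhedra

*Classification:* 90C31, 90C33, 90C20

## 1. INTRODUCTION

A leader who anticipates the optimal reaction of a follower is typically led to a mathematical program with complementarity constraints (MPCC). When several leaders share the follower, their programs are coupled and form an equilibrium problem with complementarity constraints (EPCC). Each leader then attaches separate multipliers to the same constraints, so stationary points need not be isolated.

We study the following class. There are $n\ge2$ leaders with decisions $x^i\in\mathbb R^l$, and the follower's variable is $y\in\mathbb R$. With $x=(x^1,\dots,x^n)$ and $z=(x,y)$, the $i$th leader solves

$$
\underset{x^i,\,y}{\text{minimize}}\ \ \tfrac12 z^\top Q^iz+(c^i)^\top z
\qquad\text{subject to}\quad 0\le g(z):=Ax+by+a\ \perp\ y\ge0. \tag{1}
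$$

Here $A$ is a row vector, $a\in\mathbb R$, $b>0$, and $Q^i$ is symmetric with a positive definite block for the variables $(x^i,y)$.

The stationarity concepts for MPCCs are developed in [8]. Ralph and Stein [7] introduced the C-index and homotopy methods for a single quadratic MPCC. Červinka [5], see also [4], carried one of these methods over to (1). His main result [5, Theorem 4.1] says that, under two regularity assumptions, the method is finite, the detected biactive C-stationary points form a union of convex hulls of computed points, and the interior of each hull consists of nondegenerate points with one C-index. The proof, which is the only one we know, rests on a local analysis. Singular points are divided into three types, transversality is derived from bordered matrices, and the stationary set is assembled near each type from convex hulls of arcs [5, Theorems 3.2–3.6].

We replace this analysis by one global observation. The biactive stationarity equations define an affine space on which *the homotopy parameter and any $n-1$ multipliers are coordinates*. The method then moves between the endpoints of finitely many intervals, which gives termination. No multiplier is constant for a fixed parameter, which gives nondegeneracy. The local theorems of [5] are not needed, and their content is recovered in Corollary 3.2.

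The polyhedral picture itself is not new. It is inferred from the local analysis in [5, Section 4.3], and piecewise affine descriptions are also used for linear-quadratic generalized Nash games [6]. The finite homotopy of [3] treats the different situation in which all players have the same multipliers. Enumerating vertices along edges is classical [2], and the reversal of descending edge paths in our Theorem 4.2 is the idea behind reverse search [1].

The words "detected" and "interior" are not defined in [5]. We call a point detected if it lies in the convex hull of what the method has traced for one vector of multiplier signs. We take interiors in the affine space of biactive weakly stationary points, since interiors in $\mathbb R^{nl+1}$ are empty. One could instead ask for *all* points with the given signs, or for relative interiors. Both of these readings are false under the assumptions of [5], as Section 5 shows. Theorem 4.2 gives conditions, checkable during the run, under which they hold.

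Section 2 states the assumptions and Section 3 contains the lemma. In Section 4 we describe the method and prove the theorems. Section 5 gives the example.

Subscripts $x^i$ and $y$ select the corresponding components of a vector. We write $w=(\lambda,\mu)\in\mathbb R^{2n}$ for the vector of all multipliers and $w_Z$ for its subvector indexed by $Z\subset\{1,\dots,2n\}$. **The letter $Z$ always denotes a set of $n-1$ indices.**

## 2. PARAMETER-FREE PROBLEM

A feasible point is *biactive* if $g(z)=y=0$. The stationarity equations of the leaders are

$$
(Q^iz+c^i)_{x^i}=\lambda^iA_{x^i}^\top,\qquad (Q^iz+c^i)_y=b\lambda^i+\mu^i,\qquad i=1,\dots,n. \tag{2}
$$

**Definition 2.1.** A feasible point $z$ is *weakly stationary* if (2) holds with multipliers such that $\lambda=0$ if $g(z)>0$ and $\mu=0$ if $y>0$. It is *C-stationary* if, in addition, $\lambda^i\mu^i\ge0$ for all $i$. A biactive C-stationary point is *nondegenerate* if $\lambda^i\mu^i>0$ for all $i$. Its *C-index* is then the number of negative entries of $\lambda$.

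The following assumptions of [5] are in force throughout.

**(A1)** At each feasible point and for each $i$, the gradients with respect to $(x^i,y)$ of the active constraints among $g\ge0$, $y\ge0$ are linearly independent.

**(A2)** The homogeneous system obtained from (2) by putting $c^1=\dots=c^n=0$ has only the solution $(z,w)=0$ under each of the following side conditions:

- (a) $Ax+by=0$ and $\mu=0$;
- (b) $y=0$ and $\lambda=0$;
- (c) $Ax=0$, $y=0$ and $w_Z=0$, for any choice of $Z$.

Each of these systems is square. In [5], (A2) is written as the nonsingularity of their matrices, with $n$ copies of $y$ that the equations force to coincide. Our set $Z$ indexes the multipliers outside the sets $I,J$ used there, where $|I|+|J|=n+1$.

By (A1), the multipliers of a weakly stationary point are unique.

## 3. A ONE-PARAMETRIC PROBLEM

Fix arbitrary vectors $d^i\in\mathbb R^{nl+1}$. The problem EPCC($t$) arises from (1) when $c^i$ is replaced by $d^i+t(c^i-d^i)$, so EPCC(1) is the original problem. Let

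$$
E=\{p=(t,z,w)\mid (z,w)\text{ solves (2) for EPCC}(t),\ \ g(z)=y=0\},\qquad E_1=E\cap\{t=1\}.
$$

These sets are defined by linear equations. As the multipliers are unique, $(1,z,w)\mapsto z$ is an affine bijection from $E_1$ onto the set of biactive weakly stationary points of (1). We identify these two sets.

**Lemma 3.1.** For each $Z$, the map $p\mapsto(t,w_Z)$ is an affine bijection from $E$ onto $\mathbb R\times\mathbb R^{n-1}$.

*Proof.* Prescribing $t$ and $w_Z$ leaves a square linear system for $(z,w)$. Its homogeneous version is (A2)(c), so it has exactly one solution. □

Two consequences will be used:

- The set $L_Z=\{p\in E\mid w_Z=0\}$ is a line parameterized by $t$.
- No multiplier is constant on $E_1$, because for $n\ge2$ every index belongs to some $Z$.

For a sign vector $\sigma\in\{-1,1\}^n$ define the convex polyhedron

$$
P_\sigma=\{p\in E\mid \sigma_i\lambda^i\ge0,\ \sigma_i\mu^i\ge0,\ i=1,\dots,n\}.
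$$

The product of two numbers is nonnegative exactly when both are nonnegative or both are nonpositive. Hence the biactive C-stationary points of the problems EPCC($t$), with their multipliers, form the union of the sets $P_\sigma$.

The nonbiactive stationary points lie on two further lines. One is given by (2) for EPCC($t$) with $g=0$, $\mu=0$, and the other by the same equations with $y=0$, $\lambda=0$. By (A2)(a) and (b), both are parameterized by $t$. We call them the *outer lines*.

A biactive C-stationary point is a *co-$n$-singularity* if exactly $n$ multipliers vanish there and these are affine coordinates on $E$. The second requirement is the nonsingularity condition of [5, Definition 3.1]. The next statement is not used in our proofs. It shows how the local results of [5] follow from the global description.

**Corollary 3.2.** Let $\bar p$ be a co-$n$-singularity and let $k$ be the number of indices $i$ with $\bar\lambda^i=\bar\mu^i=0$. In the coordinates given by the vanishing multipliers, the biactive C-stationary set near $\bar p$ is a union of $2^k$ orthants. The coordinate axes are lines $L_Z$, and the C-index is constant inside each orthant. If $\bar\lambda=0$ or $\bar\mu=0$, the nonbiactive C-stationary points near $\bar p$ form one half of an outer line, which meets $E$ only at $\bar p$. Otherwise there are none.

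*Proof.* The nonzero multipliers keep their signs near $\bar p$. So only the $2^k$ sets $P_\sigma$ containing $\bar p$ matter, and each is locally defined by prescribing the signs of the $n$ coordinates. An axis is obtained by setting $n-1$ of them to zero.

A nonbiactive stationary point has $\lambda=0$ or $\mu=0$, which can occur near $\bar p$ only if $\bar\lambda=0$ or $\bar\mu=0$, respectively. If $\bar\lambda=0$, the outer line with $\lambda=0$ passes through $\bar p$. It is not contained in $E$, because $\lambda$ is a coordinate system on $E$. Thus $g$ is nonconstant on it and positive on exactly one half. The case $\bar\mu=0$ is the same with $y$ in place of $g$. □

## 4. HOMOTOPY METHOD

The method starts from any feasible point $\bar z$. For instance, one may take any $x$ and $y=\max\{0,-(Ax+a)/b\}$. One of the vectors $\bar\lambda,\bar\mu$ is set to zero, in accordance with Definition 2.1, and the other is chosen positive. The vectors $d^i$ are then chosen so that $(\bar z,\bar\lambda,\bar\mu)$ solves (2) for EPCC(0).

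### 4.1. Overview of the algorithm

We restate the algorithm of [5, Section 4.3] in our notation. Each set

$$
K^\sigma_Z=L_Z\cap P_\sigma\cap\{t\le1\}
$$

is a closed interval of the line $L_Z$, possibly empty or unbounded. Let $p\in K^\sigma_Z$ with $t(p)<1$. A *step* from $p$ runs along $K_Z^\sigma$ to an endpoint different from $p$. If the interval is unbounded, there is also an *infinite step* from $p$ towards $t=-\infty$, which produces no new point.

At a co-$n$-singularity this is the rule of [5]. One of the $n$ vanishing multipliers is released in the direction of its prescribed sign, and the ratio test stops at the next zero of a multiplier or at $t=1$. (We disregard evident misprints in the formulas for this test.) Assumptions (A1) and (A2) do not involve $c^i$ or $d^i$, and they do not force the iterates to be co-$n$-singularities. The rule above covers the remaining cases as well.

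**Search$(\sigma,p)$.** Begin with no point marked and with an empty list $V_\sigma$, and visit $p$. A *visit* to a point $q$ does nothing if $q$ is marked. Otherwise it marks $q$ and proceeds as follows.

- If $t(q)=1$, add $q$ to $V_\sigma$.
- If $t(q)<1$, append $q$ to a global queue provided $\lambda^i=\mu^i=0$ at $q$ for some $i$. In either case make all steps from $q$ and visit their endpoints.

**Algorithm.**

1. If $\bar z$ is not biactive, follow its outer line in the direction of increasing $t$. If the inactive constraint has no zero with $0<t<1$, stop at $t=1$. Otherwise move to that zero. The point $p$ so obtained, or the initial point if it is biactive, has $\lambda=0$ or $\mu=0$. Choose $\sigma$ with $p\in P_\sigma$ and run Search$(\sigma,p)$.
2. While the queue is nonempty, remove its first point $p$. Run Search$(\sigma,p)$ for each $\sigma$ with $p\in P_\sigma$ that has not been searched before.
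3. For each outer line not yet followed that contains a visited point with $t<1$, trace its nonbiactive feasible part in $\{t\le1\}$ in one step.

The queue is the list "$i$-singularities" of [5], and the lists $V_\sigma$ together form the list "biactive C-stationary points". A point of $E_1$ is *detected* if, for some searched $\sigma$, it lies in the convex hull $T_\sigma$ of all points traced by the search for $\sigma$.

### 4.2. Termination and detected points

**Theorem 4.1** (Červinka). Let $n\ge2$ and let (A1) and (A2) hold. Then, for every initial point:

i) The algorithm is finite.

ii) The detected points are biactive C-stationary points of (1), and they form the union of the sets $\operatorname{conv}V_\sigma$. Each point interior to $\operatorname{conv}V_\sigma$ in $E_1$ is nondegenerate, and its C-index is the number of negative entries of $\sigma$.

*Proof.* i) Let $N=\binom{2n}{n-1}$. Apart from its starting point, the search for $\sigma$ visits only endpoints of the $N$ intervals $K^\sigma_Z$. So it marks at most $2N+1$ points, and it makes at most $2N$ steps from each of them, only once. There are at most $2^n$ searches, hence only finitely many entries to the queue. Parts 1 and 3 of the algorithm add at most one step along each of the two outer lines.

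ii) The search for $\sigma$ stays in the convex set $P_\sigma\cap\{t\le1\}$. Thus $T_\sigma\subset P_\sigma$, and the detected points are biactive and C-stationary. A convex combination of traced points has $t=1$ only if all points with positive weight have $t=1$. Since $t$ is strictly monotone along each step, the traced points with $t=1$ are exactly those of $V_\sigma$. Hence $T_\sigma\cap E_1=\operatorname{conv}V_\sigma$.

Finally, the affine functions $\sigma_i\lambda^i$ and $\sigma_i\mu^i$ are nonnegative on $\operatorname{conv}V_\sigma$. By Lemma 3.1 they are nonconstant on $E_1$, so they are positive at every interior point. At such a point, $\lambda^i$ and $\mu^i$ are therefore nonzero and both have the sign $\sigma_i$. □

### 4.3. Completeness of a search

The proof of the main theorem is complete. We add a condition under which a search misses nothing. It uses three standard facts about a polyhedron given by finitely many inequalities in an $m$-dimensional affine space [9, Chapter 8]:

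- (P1) At least $m$ of the inequalities are tight at a vertex, and at least $m-1$ are tight along an edge.
- (P2) The polyhedron lies in the cone spanned at any vertex by the edges through that vertex.
- (P3) It has finitely many vertices and, if bounded, is their convex hull.

**Theorem 4.2.** Under the assumptions of Theorem 4.1, suppose that $\sigma$ is searched and that this search meets no infinite step. Then $\operatorname{conv}V_\sigma=P_\sigma\cap E_1$. If, moreover, $V_\sigma$ has at least two points, then this set has dimension $n-1$, so its relative interior consists of nondegenerate points with one C-index.

*Proof.* Put $P=P_\sigma$ and $S=P\cap E_1$. By (P1) and Lemma 3.1, every edge of $P$ has the form $P\cap L_Z$, so $t$ is strictly monotone along it. Conversely, every nonempty set $P\cap L_Z$ is a face of dimension at most one, that is, a vertex or an edge.

Let $p_*$ be a visited point with the least value of $t$. Then $t(p_*)<1$, and $p_*$ lies on some $L_Z$, as all visited points do. No step from $p_*$ decreases $t$, since it would be infinite or lead to a lower visited point. Hence $p_*$ is a vertex of $P$ and $t$ increases along all edges leaving it. By (P2), $p_*$ is the unique minimizer of $t$ on $P$, and $S$ is bounded.

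Let $q$ be a vertex of $S$. By (P1) it lies on some $L_Z$, so it is a vertex of $P$ or an inner point of an edge. In both cases an edge descends from $q$, by (P2) in the first case and by monotonicity in the second. This edge ends at a vertex because $t$ is bounded below on $P$. By (P2) we can continue descending from each vertex other than $p_*$, and so we reach $p_*$ after finitely many edges. Read backwards, this path is a sequence of steps from $p_*$ to $q$, all starting at points with $t<1$. Thus $q\in V_\sigma$, and (P3) gives $\operatorname{conv}V_\sigma=S$.

Now take the midpoint of two distinct points of $S$. A multiplier that vanishes at the midpoint vanishes at both points. By Lemma 3.1, there are fewer than $n-1$ such multipliers, and they are part of a coordinate system on $E_1$. A small change of these coordinates therefore makes all inequalities defining $S$ strict. So $S$ has nonempty interior in $E_1$, and Theorem 4.1 ii) applies. □

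## 5. A NUMERICAL EXAMPLE

The following problem shows that neither conclusion of Theorem 4.2 follows from (A1) and (A2) alone.

**Example 1.** Let $n=3$, $l=1$ and $g=x^1+x^2+x^3+y$, and take the objectives

$$
\begin{aligned}
f_1&=\tfrac12(x^1)^2+\tfrac12y^2+x^1+(2-2x^3)\,y,\\
f_2&=\tfrac12(x^2)^2+\tfrac12y^2+(2-3x^1-4x^3)\,y,\\
f_3&=\tfrac12(x^3)^2+\tfrac12y^2+2(x^1+x^2)\,x^3+(2+2x^1+5x^2)\,y.
\end{aligned}
$$

The Hessian of $f_i$ in $(x^i,y)$ is the identity matrix, and (A1) clearly holds. Start from $\bar z=0$, $\bar\lambda=0$, $\bar\mu=(2,2,2)$. Then EPCC($t$) differs from the given problem only in that the linear term $x^1$ of $f_1$ becomes $tx^1$. On $E$ we have $x=(u,v,-u-v)$ and

$$
\lambda=(t+u,\ v,\ u+v),\qquad \mu=(2-t+u+2v,\ \ 2+u+3v,\ \ 2+u+4v).
$$

The six gradients with respect to $(u,v)$ are pairwise linearly independent, which is (A2)(c). The system in (A2)(b) gives $x^1=x^2=x^3=0$ and then $\mu=0$. After elimination of $y$ and $\lambda$, the system in (A2)(a) reads

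$$
2x^1+x^2+3x^3=0,\qquad 4x^1+2x^2+5x^3=0,\qquad x^1-2x^2+2x^3=0,
$$

and its determinant is $-5$. Thus (A2) holds.

The initial point is a co-3-singularity, since $t=\lambda^1+\lambda^2-\lambda^3$ on $E$. The search with $\sigma=(1,1,1)$ makes the three steps in the Table.

**Table.** Steps from the initial point.

| $x$ | $\lambda$ | $\mu$ | range of $t$ |
|---|---|---|---|
| $(0,0,0)$ | $(t,0,0)$ | $(2-t,\,2,\,2)$ | $[0,1]$ |
| $(-t,t,0)$ | $(0,t,0)$ | $(2,\,2+2t,\,2+3t)$ | $[0,1]$ |
| $(-t,0,t)$ | $(0,0,-t)$ | $(2-2t,\,2-t,\,2-t)$ | $(-\infty,0]$ |

The queue stays empty, so there is no other search. The detected set is the segment from $x=(0,0,0)$ to $x=(-1,1,0)$, with $y=0$. The multiplier $\lambda^3$ vanishes on this whole segment, so its relative interior consists of degenerate points. Moreover, the point $x=(1,1,-2)$, $y=0$, with $\lambda=(2,1,2)$ and $\mu=(4,6,7)$, belongs to $P_\sigma\cap E_1$ and is not detected.

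Hence part ii) of the main theorem cannot be strengthened, under (A1) and (A2) alone, to relative interiors or to all C-stationary points with the searched signs. Even without infinite steps, Theorem 4.2 concerns only the sign vectors that the algorithm reaches.
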